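# A lower bound for memory-based reasoning with value difference metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Kasif, Salzberg, Waltz, Rachlin and Aha proved that a nearest-neighbor classifier using the modified value difference metric (MVDM) is perfect whenever naive Bayes is, once the whole domain has been stored. We ask how much of this guarantee survives with less memory. We consider uniformly distributed examples with $d$ binary attributes, two equally likely classes, and any monotone vote among the ranked neighbors. To guarantee accuracy $\frac12+\gamma$ on the concepts that naive Bayes represents exactly, MVDM requires $\exp\big((\pi^4/32+o(1))\gamma^4d\big)$ examples, and this many suffice, where first $d\to\infty$ and then $\gamma\to0$. To guarantee 99% accuracy for large $d$ it requires more than $2^{0.8d}$. The cost is caused by the learned metric. On the concepts used in the lower bound, both naive Bayes and $k$-nearest-neighbor voting with the plain overlap metric approach perfect accuracy from any superlinear number of examples.

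*Keywords:* Memory-based learning; Value difference metric; MBR transform; Naive Bayes; Sample complexity

## 1. Introduction

A memory-based reasoner answers a query by consulting the stored examples that resemble it, so its success depends on how resemblance is measured. Kasif et al. [9] proposed to derive the measure from a probabilistic model of the data. In their main example the model is naive Bayes (NB). Each attribute value is replaced by the class probabilities it predicts, an operation called the MBR transform, and the resulting distance is MVDM [5,13].

One would like to know that the combined system keeps the abilities of its parts. Theorem 2 of [9] gives such an assurance: on a finite domain, if NB attains 100% accuracy after seeing every instance, then so does MVDM. The authors observe that convergence can be exponentially slow in the worst case, as it can for ordinary nearest neighbor, but they expect it to be much faster when the model is accurate [9, Sections 10.1 and 10.2]. This raises the question of whether a perfect NB classifier makes MVDM learn quickly, given the best choice of vote.

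We show that it does not. We construct weighted majority concepts that NB represents exactly. They are learned to any fixed accuracy from linearly many examples, both by NB and by nearest-neighbor voting *without* the transform. With the transform, every monotone vote stays close to chance for all sample sizes from $d^6$ up to an exponential in $d$. We also prove a converse for all balanced concepts that NB represents exactly. Together these results determine, with its leading constant, the exponent of the memory needed to beat chance by a small margin.

## 2. The framework

Our setting has the following components.

(1) A concept is a function $f:\{-1,1\}^d\to\{-1,1\}$. We consider only *balanced* concepts, for which $\mathbb Ef=0$ under the uniform distribution.

(2) The memory holds $m$ independent uniform examples labelled by $f$. The metric is estimated from these same examples.

(3) Given a query $x$, the examples are sorted by distance from $x$. Ties are broken by independent uniform keys attached to the examples. The *tally* $S_k$ is the sum of the first $k$ labels.

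(4) A *voting rule* is a function $\Psi(S_1,\dots,S_m)\in[-1,1]$ that does not decrease when the tallies increase coordinatewise. The system predicts $+1$ with probability $(1+\Psi)/2$. The rule may be chosen with full knowledge of $f$.

(5) *Accuracy* is the probability of a correct prediction on an independent uniform query, averaged over the memory.

The $k$-nearest-neighbor rule ($k$-NN) is $\Psi=\operatorname{sgn}S_k$. Any vote with nonnegative weights that decrease with rank is also a voting rule, by summation by parts. So is a rule in the style of [1], which selects $k$ for each query by stopping when $|S_k|$ first exceeds a prescribed threshold.

Asymptotic notation refers to $d\to\infty$, and "with high probability" means with probability $1-o(1)$. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on fixed parameters but not on $d$ or $m$. We write $\|\cdot\|$ for the Euclidean norm, $x\circ y$ for the coordinatewise product, $\Phi$ for the standard normal distribution function, and

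$$I(\rho)=\tfrac{1+\rho}2\ln(1+\rho)+\tfrac{1-\rho}2\ln(1-\rho)=\tfrac12\rho^2+O(\rho^4).$$

## 3. Value difference metrics and naive Bayes

Let $c_i=\mathbb E[f(x)x_i]$. For balanced $f$ we have $\Pr(f=1\mid x_i)=(1+c_ix_i)/2$, so NB with exact statistics predicts $\operatorname{sgn}(w\cdot x)$, where $w_i=\operatorname{artanh}c_i$. We call $f$ *NB-exact* if it is balanced and $f(x)\,(w\cdot x)>0$ for every $x$. This includes the concepts $\pm x_i$, which have an infinite weight.

MVDM sums, over attributes and classes, the absolute differences of the empirical class probabilities. The distance from $x$ to $y$ is therefore

$$\sum_i u_i(1-z_i),\qquad z=x\circ y,\qquad u_i=\big|\widehat\Pr(f=1\mid x_i=1)-\widehat\Pr(f=1\mid x_i=-1)\big|.$$

The overlap metric has $u_i=1$ instead. For MVDM with $m\ge d$, Hoeffding's inequality gives, with high probability,

$$\max_i\big|u_i-|c_i|\big|\lesssim\sqrt{(\ln d)/m}.\tag{1}$$

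The following picture motivates the proofs. Suppose that all $c_i\ge0$. A retrieved example has correlation about $\tanh(\lambda c_i)$ with the query in attribute $i$, where $\lambda$ grows with the memory. Its label then weighs that attribute by $w_i$. A large vote should thus resemble $\operatorname{sgn}\sum_iw_i\tanh(\lambda c_i)x_i$. The importance of an attribute is counted twice, once by the concept and once by the metric. A group of attributes that explains very little of the concept can therefore decide the vote.

## 4. Concepts that are easy without the transform

Fix an even integer $t\ge2$ and a number $0<\kappa<1$. Divide the attributes into $h$ *heavy* and $l$ *light* ones, with $l$ odd and $t^2h/l\to\kappa$. Let $A$ and $B$ be the sums of the heavy and the light attributes of $x$. NB need not represent $\operatorname{sgn}(tA+B)$ exactly, but a small change of weight repairs this.

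**Lemma 1.** *For large $d$ there is $r_0=t+O(1/d)$ such that $f=\operatorname{sgn}(r_0A+B)$ is NB-exact. Its heavy and light coefficients satisfy $c_l\asymp d^{-1/2}$ and $c_h/c_l-t\asymp1/d$.*

**Proof.** Write $f_r=\operatorname{sgn}(rA+B)$ and first take $r=t$, so that $tA+B$ is odd. Each coefficient is the probability that its attribute is pivotal. Fourier inversion gives

$$c_l=\frac1\pi\int_{-\pi/2}^{\pi/2}\cos^h(t\xi)\cos^{l-1}\xi\,d\xi,\qquad c_h=\frac1\pi\int_{-\pi/2}^{\pi/2}\frac{\sin t\xi}{\sin\xi}\cos^{h-1}(t\xi)\cos^l\xi\,d\xi.$$

Both integrands are exponentially small for $|\xi|>1/t$. For $|\xi|\le 1/t$ their ratio is $\tan(t\xi)/\tan\xi=t+(t^3-t)\xi^2/3+O(\xi^4)$. Laplace's method yields

$$c_l\sim\sqrt{\frac2{\pi(t^2h+l)}},\qquad \frac{c_h}{c_l}-t\sim\frac{t^3-t}{3(t^2h+l)}.\tag{2}$$

Let $J=(t-d^{-2/3},t+d^{-2/3})$. For $r\in J$, the concepts $f_r$ and $f_t$ can differ only where $|A|\ge d^{2/3}$. This event has probability at most $2\exp(-d^{1/3}/2)$, so (2) holds for $f_r$, uniformly on $J$.

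Delete from $J$ the finitely many $r$ for which $rA+B$ can vanish. This leaves consecutive open intervals $J_1,\dots,J_n$. On $J_j$ the ratio $\operatorname{artanh}c_h/\operatorname{artanh}c_l$ of the NB weights of $f_r$ is a constant $F_j$. By (2), $F_j=t+O(1/d)\in J$.

When $r$ passes a deleted value, some labels change from $\operatorname{sgn}B$ to $\operatorname{sgn}A=-\operatorname{sgn}B$. Then $hc_h=\mathbb E[f_rA]$ increases and $lc_l=\mathbb E[f_rB]$ decreases. Hence $F_1<\dots<F_n$.

Take the first $j$ with $F_j<\sup J_j$, which exists because $F_n\in J$. Either $j=1$ or $F_j>F_{j-1}\ge\inf J_j$. In both cases $F_j\in J_j$, and $r_0=F_j$ is as required. □

**Theorem 1.** *Let $f$ be the concept of Lemma 1 and let $m/d\to\infty$. Then NB trained on $m$ examples has accuracy $1-o(1)$. So does $k$-NN with the overlap metric and $k=\lfloor m/2\rfloor$.*

**Proof.** By (2), $c\cdot x$ has a nondegenerate normal limit and $\|w-c\|\to0$. It suffices to show that each classifier takes the sign of $c\cdot x$ plus an error that tends to zero in probability.

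The empirical class means $\hat c^{\,\pm}$ satisfy $\|\hat c^{\,\pm}\mp c\|\to0$ in probability. Expanding the logarithms shows that half the estimated NB log-odds is

$$\tfrac12(\hat c^{\,+}-\hat c^{\,-})\cdot x-\tfrac14\big(\|\hat c^{\,+}\|^2-\|\hat c^{\,-}\|^2\big)+o(1),$$

which has the required form.

For the overlap metric, note that the vectors $z=x\circ y$ of the examples are independent of $x$. Condition on the distance and key of neighbor $k+1$. The $k$ nearer vectors, taken in random order, are independent, with a density $g$ relative to the uniform distribution. This density is nondecreasing and invariant under permutations. With high probability the region they occupy has probability $\frac12+o(1)$. Then $g\le3$, and the common first-level Fourier coefficient $g_1$ of $g$ satisfies $g_1\gtrsim d^{-1/2}$.

The conditional mean of $S_k/k$ is $\sum_T\hat f(T)\hat g(T)\prod_{i\in T}x_i$, whose linear part is $g_1\,c\cdot x$. Parseval's identity and symmetry give $\hat g(T)^2\le3/\binom d{|T|}$. Monotonicity gives $|\hat g(T)|\le g_1$ for $T\ne\emptyset$, and also $\sum_T|T|\hat f(T)^2=\sum_ic_i\le\sqrt d$. Use the first bound for $2\le|T|\le d-2$ and the other two for $|T|\ge d-1$. The nonlinear part has mean square $O(d^{-2}+g_1^2d^{-1/2})=o(g_1^2)$. The sampling variance is at most $1/k=o(g_1^2)$. □

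## 5. Naive Bayes learning does not imply efficient MVDM learning

We now apply the transform to the same concepts.

**Theorem 2.** *Let $0<\rho<\kappa<1$, and let the even integer $t$ be so large that $\rho/\tanh(t\operatorname{artanh}\rho)<\kappa$. On the NB-exact concept of Lemma 1, MVDM has accuracy at most*

$$\frac12+\frac2\pi\arctan\sqrt\kappa+o(1),$$

*uniformly over all voting rules and all $m$ with $d^6\le m\le e^{I(\rho)d}$.*

The proof occupies Sections 5.1–5.3. In the coordinates $(a,b)=(A/\sqrt h,B/\sqrt l)$, the concept tends to $\operatorname{sgn}(\sqrt\kappa\,a+b)$. This function decreases in the direction $(\sqrt\kappa,-1)$. We show that the expected vote is asymptotically nondecreasing in that direction.

### 5.1. Cells and neighborhoods

Fix $(a,b)$ and $\Delta>0$, and put $(a',b')=(a,b)+\Delta(\sqrt\kappa,-1)$. Let $x$ and $x'$ be queries whose coordinates tend to these two points, with $A\equiv A'$ and $B\equiv B'\pmod4$.

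The *cell* of a vector $z$ is the pair $(U,V)$ of its heavy and light sums. Put $p=U/h$ and $q=V/l$. The *score* of $z$ is $s=rU+V$, where $r=c_h/c_l$. Define

$$D=\mathbb E\big[f(x'\circ z)-f(x\circ z)\ \big|\ U,V\big],$$

where $z$ is uniform.

**Lemma 2.** *Fix $p_0<1$. There is a positive continuous function $K$ such that, uniformly for $|p|,|q|\le p_0$,*

$$D=K(p,q)(\kappa p-q)+o\big(|p|+|q|+d^{-1/2}\big).$$

*Moreover, $\mathbb E[f(x'\circ z)\mid U,V]=o(1)$ when $p,q\to0$.*

**Proof.** In this proof $a,b,a',b'$ denote the actual coordinates of the queries. Given the cell, the two blocks of $y=x\circ z$ are independent. Let the light sum of $y$ be $v\sqrt l$. There are $l(1\pm q)/2$ light positions where $z=\pm1$, and on them $x$ sums to $(b\pm v)\sqrt l/2$. Permuting $x$ instead of $z$, we see that the probability of $v$ is proportional to the product of the two corresponding point probabilities for simple random walks.

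By Stirling's formula, an $n$-step walk ends at an attainable $j$ with $|j|\le n/2$ with probability

$$\sqrt{2/(\pi n)}\,\exp\big(-j^2/(2n)+O(1/n+j^4/n^3)\big).$$

For $|v|\le\ln d$, the product is therefore proportional to

$$\exp\Big(-\frac{(v-qb)^2}{2(1-q^2)}+O\Big(\frac{\ln^4d}d\Big)\Big).$$

The other values of $v$ have total probability $e^{-\Omega(\ln^2d)}$, by Hoeffding's inequality for sampling without replacement. The heavy block is treated in the same way.

Thus, up to total variation $o(d^{-1/2})$, the coordinates of $y$ have a discrete Gaussian law with center $(pa,qb)$ and variance parameters $1-p^2$ and $1-q^2$. Its support is a grid of mesh $O(d^{-1/2})$. The congruences modulo 4 make this grid the same for $x$ and $x'$.

Regard the mean label under the discrete Gaussian as a function of its center $(v_1,v_2)$. Each partial derivative is the covariance of the label with a coordinate, divided by that coordinate's variance parameter. These quantities are ratios of Riemann sums. Hence the function and its gradient converge, uniformly in the grid offset and for bounded centers, to

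$$2\Phi\bigg(\frac{\sqrt\kappa\,v_1+v_2}{\sqrt{\kappa(1-p^2)+1-q^2}}\bigg)-1$$

and its gradient. This proves the second claim. For the first, integrate the gradient from $(pa,qb)$ to $(pa',qb')$. The segment has length $O(|p|+|q|)$, and along it $\sqrt\kappa\,v_1+v_2$ changes by $\Delta(\kappa p-q)+o(|p|+|q|)$. □

To average over a neighborhood, let $\nu_\lambda$ have density $e^{\lambda s}/Z$ relative to the uniform distribution. It is a product measure, under which $p$ and $q$ have means $p_\lambda=\tanh r\lambda$ and $q_\lambda=\tanh\lambda$. Put $\lambda_1=\operatorname{artanh}\rho$ and let $\theta_1$ be the mean score under $\nu_{\lambda_1}$. The Chernoff bound gives

$$\Pr(s\ge\theta_1)\le\exp\big(-hI(p_{\lambda_1})-lI(\rho)\big)=o(1/m).$$

So with high probability all examples have scores in $(-\theta_1,\theta_1)$.

The ratio $q_\lambda/p_\lambda$ increases with $\lambda$, because $\sinh2r\lambda\ge r\sinh2\lambda$. The choice of $t$ therefore gives

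$$\kappa p_\lambda-q_\lambda\gtrsim\lambda\quad(0\le\lambda\le\lambda_1),\qquad\text{and hence}\quad\kappa r-1\gtrsim1.\tag{3}$$

For $0\le\theta\le\theta_1$, choose $\lambda$ so that the mean score under $\nu_\lambda$ is $\theta$. Put $\beta=\lambda+d^{-1/2}$ and $\tau=d^{-4/3}$.

**Lemma 3.** *The following hold uniformly for $0\le\theta\le\theta_1$.*

(a) *$\Pr(|s-\theta'|\le\tau)\lesssim\beta d^{-1/2}\Pr(s\ge\theta)$ for every $\theta'\ge\theta$.*

(b) *$\mathbb E[D\mid s\ge\theta]\gtrsim\beta$ and $\mathbb E[\,|D|\mid s\ge\theta]\lesssim\beta$.*

(c) *If $\Pr(s\ge\theta)\to0$, then $\beta\sqrt d\to\infty$ and $\mathbb E[\max(-D,0)\mid s\ge\theta]=o(\beta)$.*

**Proof.** Put $R=\beta\sqrt d\ge1$. With $\nu_\lambda$-probability at least $3/4$, the sum $U$ is within $2\sqrt d$ of its mean. For each such $U$, at least $1/(2\beta)$ values of $V$ satisfy $0\le s-\theta\le2+1/\beta$. They lie within $O(\sqrt d)$ of the mean of $V$, so each has probability $\gtrsim d^{-1/2}$. On these cells $\lambda(s-\theta)=O(1)$. It follows that

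$$\Pr(s\ge\theta)\gtrsim Ze^{-\lambda\theta}/R.\tag{4}$$

If two cells have scores within $2\tau$, then $r-t$ times the difference of their $U$-values is within $2\tau$ of a bounded integer. Since $r-t\asymp1/d$ and $\tau=o(1/d)$, the window in (a) contains $O(1)$ cells. Each has $\nu_\lambda$-probability $O(1/d)$, and hence uniform probability $O(Ze^{-\lambda\theta}/d)$. With (4), this proves (a).

By (4), the law of $z$ given $s\ge\theta$ has density $O(R)$ relative to $\nu_\lambda$. Integrating Hoeffding's tail bound gives

$$\mathbb E\big[|p-p_\lambda|+|q-q_\lambda|\ \big|\ s\ge\theta\big]\lesssim\sqrt{\ln(2R)/d}.\tag{5}$$

The same tail bound shows that cells outside the range of Lemma 2 have exponentially small conditional probability, if $p_0$ is close enough to 1. Lemma 2 now gives the upper bound in (b).

For the remaining claims we may pass to subsequences. If $R\to\infty$, then $\lambda\sim\beta$ and the right side of (5) is $o(\beta)$. Lemma 2 and (3) give the lower bound in (b) and the estimate in (c).

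If $R$ is bounded, then $\theta=O(\sqrt d)$, and the central limit theorem gives $\Pr(s\ge\theta)\gtrsim1$. So this case does not arise in (c). In the Gaussian limit, the regressions of $p$ and $q$ on $s$ are $rs/\operatorname{Var}s$ and $s/\operatorname{Var}s$. By Lemma 2 and uniform integrability,

$$\mathbb E[D\mid s\ge\theta]=K(0,0)(\kappa r-1)\frac{\mathbb E[s\mid s\ge\theta]}{\operatorname{Var}s}+o(d^{-1/2})\gtrsim\beta.\qquad\square$$

### 5.2. Comparing all tallies at once

Let $F(x)$ be the expectation of $\Psi$ over the memory when the query is $x$.

**Lemma 4.** *$F(x)\le F(x')+o(1)$.*

**Proof.** Call an ordering of the examples *admissible* if each example precedes all those whose score is lower by more than $\tau$. By (1) and $m\ge d^6$, with high probability $|u\cdot z/c_l-s|<\tau/2$ for every $z$. The MVDM ordering is then admissible.

The *record* of a query is the list of cells and labels of the $m$ examples. Let $\Psi^+$ and $\Psi^-$ be the largest and smallest values of $\Psi$ over the admissible orderings of a record. It suffices to bound the mean of $\Psi^+$ at $x$ by the mean of $\Psi^-$ at $x'$, up to $o(1)$. This reduction removes the dependence of the metric on the memory.

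Couple the two records so that they have the same cells. Given the cells, couple each pair of labels $Y_j,Y_j'$ independently and monotonically. Thus $Y_j'-Y_j\in\{0,2\operatorname{sgn}D\}$, with conditional mean $D$. Put

$$W_\theta=\sum_{j:\,s_j\ge\theta}(Y_j'-Y_j),\qquad N_\theta=\#\{j:|s_j-\theta|\le\tau\}.$$

Let $\theta$ be the $k$th largest score. In any admissible ordering, the first $k$ examples include all scores above $\theta+\tau$ and none below $\theta-\tau$. For any two admissible orderings, therefore,

$$S_k'-S_k\ge W_\theta-2N_\theta.\tag{6}$$

There are at most $(d+1)^2$ possible scores, and we may assume $|\theta|<\theta_1$. For $\theta\ge0$ put $n_\theta=m\beta\Pr(s\ge\theta)$. Fix a large constant $n_0$. We treat three ranges of $\theta$.

*Case 1: $\theta\ge0$ and $n_\theta\ge n_0$.* For any nested family of events and fixed $\delta>0$, the sample counts $X$ simultaneously satisfy $|X-\mathbb EX|\le\delta\max(\mathbb EX,n_0)$, except with probability $O_\delta(1/n_0)$. To see this, represent the events as initial intervals for a uniform variable, apply Chebyshev's inequality along a geometric grid of means, and interpolate by monotonicity.

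Apply this to the positive and the negative terms of $W_\theta$ separately. By Lemma 3(b), there is a constant $\varepsilon>0$, independent of $n_0$, such that $W_\theta\ge2\varepsilon n_\theta$ throughout the range, except with probability $O(1/n_0)$. By Lemma 3(a), $\mathbb EN_\theta\lesssim n_\theta/\sqrt d$. The binomial tail bound gives

$$\Pr(N_\theta\ge\varepsilon n_\theta)\le\big(O(d^{-1/2})\big)^{\varepsilon n_0}=o(d^{-2})$$

when $n_0$ is large. So (6) is nonnegative throughout the range, except with probability $O(1/n_0)+o(1)$.

*Case 2: $\theta\ge0$ and $n_\theta<n_0$.* Let $\theta_*$ be the least possible score in this range, with parameter $\beta_*$. Then $\Pr(s\ge\theta_*)\le n_0\sqrt d/m\to0$. By Lemma 3(c), the expected number of examples with $s_j\ge\theta_*$ and $Y_j'<Y_j$ is $o(1)$. By Lemma 3(a) and (c), the expected number of pairs $i\ne j$ with $s_i\ge\theta_*$ and $|s_i-s_j|\le\tau$ is

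$$O\big((n_0/\beta_*)(n_0/\sqrt d)\big)=o(1).$$

When there are no such examples or pairs, all admissible orderings have the same first $k$ examples, and $S_k'\ge S_k$.

*Case 3: $\theta<0$.* Both $D$ and $s$ are odd in $z$, so $\mathbb E[D;\,s\ge\theta]=\mathbb E[D;\,s>|\theta|]$. Lemma 3(a) and (b) give $\mathbb E(W_\theta-2N_\theta)\gtrsim n_{|\theta|}$. The variable $W_\theta-2N_\theta$ is a sum of $m$ independent bounded terms. Each is nonzero with probability $O(d^{-1/2})$, by symmetry and Lemma 3 at threshold zero. By Bernstein's inequality, with high probability all these sums are within $\sqrt m\,d^{-1/5}$ of their means.

If $\theta\ge-\sqrt d$, then $n_{|\theta|}\gtrsim m/\sqrt d$ and (6) is positive. If $\theta<-\sqrt d$, we obtain $S_k'-S_k\ge-\sqrt m\,d^{-1/5}$.

We remove this last deficit by altering the record of $x'$. Consider the cells with $|U|+|V|\le\sqrt d/(2r)$. They have total probability $\gtrsim1$, and by Lemma 2 each label has probability $\frac12+o(1)$ in each of them. Change each negative label in these cells to $+1$ independently with probability $d^{-1/10}/\sqrt m$. The $\chi^2$-divergence per example is $O(d^{-1/5}/m)$, so the law of the record changes by $o(1)$ in total variation.

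The alteration lowers no tally. With high probability it changes $\gtrsim\sqrt m\,d^{-1/10}$ labels, all of which are among the first $k$ whenever $\theta<-\sqrt d$. After it, $S_k'\ge S_k$ holds for all $k$ and all admissible orderings, except with probability $O(1/n_0)+o(1)$. By monotonicity, $F(x)\le F(x')+O(1/n_0)+o(1)$. Since $n_0$ is arbitrary, the lemma follows. □

### 5.3. Proof of Theorem 2

Take any sequence of permitted sample sizes and voting rules. By symmetry, $F$ depends only on $(A,B)$. Condition on the residues of $A$ and $B$ modulo 4, and extend $F$ to the $(a,b)$-plane by rounding to the nearest attainable point with these residues. By the local limit theorem for the binomial distribution, the conditional mean of $fF$ is

$$\mathbb E\big[\operatorname{sgn}(\sqrt\kappa\,a+b)\,F(a,b)\big]+o(1),$$

where $a$ and $b$ are now independent standard normal variables.

Use the orthonormal coordinates

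$$\xi=\frac{a+\sqrt\kappa\,b}{\sqrt{1+\kappa}},\qquad\eta=\frac{\sqrt\kappa\,a-b}{\sqrt{1+\kappa}}.$$

The label becomes $\operatorname{sgn}(2\sqrt\kappa\,\xi-(1-\kappa)\eta)$. In the region $2\sqrt\kappa\,|\xi|<(1-\kappa)|\eta|$, pair $(\xi,-\eta)$ with $(\xi,\eta)$ for $\eta>0$. The first point has label $+1$ and the second has label $-1$. The second is reached from the first by moving in the direction $(\sqrt\kappa,-1)$. By Lemma 4 and dominated convergence, this region contributes at most $o(1)$ to the expectation.

The rest of the plane has probability

$$\frac2\pi\arctan\frac{2\sqrt\kappa}{1-\kappa}=\frac4\pi\arctan\sqrt\kappa.$$

Since accuracy equals $(1+\mathbb E[fF])/2$, the theorem follows. □

### 5.4. Other MBR transforms

The proof uses only two properties of the metric. The ratio $r$ of the exact heavy and light weights satisfies $r-t'\asymp1/d$ for a fixed integer $t'\ge t$, and the estimated weights have relative error $O(d^{-5/2}\sqrt{\ln d})$.

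The logarithmic transform of [9, Section 5.2] has weights proportional to $\operatorname{artanh}c_i$. Euclidean distance after either transform squares the weights. Weighting by mutual information uses $I(c_i)$. By (2) and Taylor expansion, all of these have both properties, with $t'=t$ or $t'=t^2$. Theorem 2 therefore holds for them unchanged.

## 6. What naive Bayes learning does imply

We now show that, to leading order, no NB-exact concept is harder than those of Section 4 when the goal is a small advantage over chance. Reversing and reordering attributes, we assume $c_1\ge c_2\ge\dots\ge0$. Note that $\|c\|\le1$. We need two structural facts.

**Lemma 5.** *Let $f$ be NB-exact. For a set $T$ of attributes, put $L=\sum_{i\in T}w_ix_i$ and $H=\sum_{i\notin T}w_ix_i$. Then $\Pr(|L|>|H|)\le\sqrt3\,\|w_T\|$. Also, $\|c\|\ge\frac12$.*

**Proof.** Both claims are trivial if a weight is infinite. Otherwise $|L|\ne|H|$, because $w\cdot x$ never vanishes. Conditioning on $H$ gives

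$$\|w_T\|^2\ge\sum_{i\in T}w_ic_i=\mathbb E[fL]=\mathbb E\big[|L|;\,|L|>|H|\big]\ge\Pr(|L|>|H|)\,\mathbb E|L|.$$

Hölder's inequality and $\mathbb EL^4\le3\|w_T\|^4$ give $\mathbb E|L|\ge\|w_T\|/\sqrt3$, which proves the first claim. Taking all attributes for $T$ gives $\|w\|\ge1/\sqrt3$. If $\|c\|<\frac12$, we would have $\|w\|\le\operatorname{artanh}\frac12<1/\sqrt3$. □

The second fact excludes concepts in which a few attributes have small but nonvanishing importance and all the others are individually negligible.

**Lemma 6.** *There is an absolute constant $\varepsilon_0>0$ with the following property. If $c_i\to c_i^*$ for each $i$ along a sequence of NB-exact concepts, then either $c^*=0$ or $\|c^*\|\ge\varepsilon_0$.*

**Proof.** Suppose that $0<\|c^*\|<\varepsilon_0$, and put $w_i^*=\operatorname{artanh}c_i^*$. Let $j\to\infty$ so slowly that $\sum_{i\le j}(w_i-w_i^*)^2\to0$. The remaining weights tend uniformly to zero. Along a subsequence, $\sum_{i>j}w_i^2$ and $\sum_{i>j}w_ic_i$ have a common limit $\sigma^2\in[\frac14-\varepsilon_0^2,1]$.

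Then $w\cdot x$ converges in law to $H+\sigma G$, where $H=\sum_iw_i^*x_i$ and $G$ is an independent standard normal variable. Let $g$ be the density of this limit. We have

$$\sigma^2=\lim\mathbb E\Big[f\sum_{i>j}w_ix_i\Big]=\mathbb E\big[\operatorname{sgn}(H+\sigma G)\,\sigma G\big]=2\sigma^2g(0),$$

so $g(0)=\frac12$.

Let $g_1$ be the density of $H-w_1^*x_1+\sigma G$. It is even, and $g_1(w_1^*)=g(0)=\frac12$. On $[-w_1^*,w_1^*]$ its second derivative is $-1/(\sigma^3\sqrt{2\pi})+O(\varepsilon_0)$, which is negative if $\varepsilon_0$ is small. Hence $g_1\ge\frac12$ on that interval. Since $c_1$ is the probability that the first attribute is pivotal,

$$c_1^*=\int_{-w_1^*}^{w_1^*}g_1\ge w_1^*=\operatorname{artanh}c_1^*.$$

This is impossible for $c_1^*>0$. □

**Theorem 3.** *There is an absolute constant $\gamma_0>0$ such that the following holds. Let $0<\gamma<\gamma_0$ and $\alpha>\frac1{32}\tan^4(\pi\gamma)$. For every NB-exact concept and every $m\ge e^{\alpha d}$ there is a $k$, determined by $\gamma$, $m$ and $c$, for which $k$-NN with MVDM has accuracy at least $\frac12+\gamma-o(1)$. The error term is uniform in the concept and in $m$.*

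**Proof.** We consider an arbitrary sequence of concepts and sample sizes, and pass to subsequences freely. Put

$$\zeta=\tfrac14\tan^2(\pi\gamma),\qquad\lambda=\zeta\sqrt d/\|c\|,\qquad\rho_i=\tanh\lambda c_i.$$

Then $\alpha>\zeta^2/2$, and $\lambda\asymp\sqrt d$ by Lemma 5. Let $\nu$ have density $e^{\lambda c\cdot z}/Z$ relative to the uniform distribution. Its coordinates are independent, with means $\rho_i$.

*Step 1: the choice of $k$.* Under $\nu$ the variance of $c\cdot z$ is at most 1. So some interval $[\theta,\theta+1/d]$ within distance 2 of the mean has $\nu$-probability at least $1/(6d)$. Hence

$$\mu:=\Pr(c\cdot z\ge\theta)\ge Ze^{-\lambda(\theta+1/d)}/(6d).\tag{7}$$

Since $I(\tanh\xi)\le\xi^2/2$, we have $\lambda\,\mathbb E_\nu(c\cdot z)-\ln Z=\sum_iI(\rho_i)\le\zeta^2d/2$. Thus $\mu\ge\exp(-\zeta^2d/2-O(\sqrt d))$. Take $k=\lceil\mu m\rceil$, so that $k/(d\ln m)\to\infty$.

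Order all pairs of a vector $z$ and a key by the learned distance and then by key. Let $\mathcal B$ be the initial segment of probability $\mu$. By (1), we may assume $\sum_i|u_i-c_i|\le1/(2d)$, and then $c\cdot z\ge\theta-1/d$ on $\mathcal B$. By (7), the law of $z$ given $\mathcal B$ has density at most $6de^{2\lambda/d}\le7d$ relative to $\nu$.

We use the relative Vapnik–Chervonenkis bound [2, Section 5] in the following form. For a class of VC dimension $v\ge1$, with probability at least $1-1/m$, every set $E$ in the class contains

$$m\Pr(E)+O\big(\sqrt{m\Pr(E)\,v\ln m}+v\ln m\big)$$

examples. Over all weights and queries, our neighborhoods are Boolean combinations of two halfspaces and an interval of keys. Together with their intersections with $\{f=1\}$, they form a class of VC dimension $O(d)$. With high probability, therefore, simultaneously for all $x$,

$$S_k/k=M(x)+o(1),\qquad M(x):=\mathbb E[f(x\circ z)\mid\mathcal B].$$

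Fix a memory with these properties. The query is still uniform.

*Step 2: the limiting vote.* Let $T=\{i:c_i<d^{-1/3}\}$, and define $L$ and $H$ as in Lemma 5. Under $\nu$, all $z_i$ with $i\notin T$ equal 1, except with probability at most $d\exp(-2\zeta d^{1/6})$. By the density bound, they also all equal 1 with high probability under $\mathcal B$.

If $\|w_T\|\to0$, Lemma 5 gives $f(x)=f(x\circ z)=\operatorname{sgn}H$ with high probability, and the accuracy tends to 1. So assume $\|w_T\|\gtrsim1$. We also have $\|w_T\|\le1+o(1)$.

Put $M_\nu(x)=\mathbb E_\nu f(x\circ z)$. For $z,z'$ equal to 1 outside $T$, apply the bivariate central limit theorem in the variables $x_i$, $i\in T$, conditionally on $H$. Up to a uniform $o(1)$, it expresses $\mathbb E_x[f(x\circ z)f(x\circ z')]$ as a function of the covariance $\sum_Tw_i^2z_iz_i'$. These functions are equicontinuous, because the marginal variances are bounded below.

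Draw $z$ and $z'$ independently, each from either $\nu$ or $\mathcal B$. Since $\sum_Tw_i^4=O(d^{-2/3})$, Hoeffding's inequality and the density bound show that the covariance is $\sum_Tw_i^2\rho_i^2+o(1)$ with high probability. Thus $\mathbb EM^2$, $\mathbb E[MM_\nu]$ and $\mathbb EM_\nu^2$ agree up to $o(1)$, and $\mathbb E(M-M_\nu)^2\to0$.

Put $L'=\sum_Tw_i\rho_ix_i$. Its variance is bounded below. Indeed, attributes with $c_i\le\varepsilon/\sqrt d$ contribute at most $2\varepsilon^2$ to $\|w_T\|^2$, and the others have $\rho_i\ge\tanh\zeta\varepsilon$. Hence $\Pr(|H+L'|<\delta)=O(\delta)+o(1)$.

For fixed $x$ and $z$ drawn from $\nu$, the sum $H+\sum_Tw_ix_iz_i$ has mean $H+L'$ and variance at most $1+o(1)$. Its random summands are $O(d^{-1/3})$. If $|H+L'|\ge\delta$, it follows that $M_\nu(x)$ has the sign of $H+L'$ and is bounded away from zero. This is Chebyshev's inequality when the variance is at most $\delta^2/4$, and the Berry–Esseen theorem otherwise. Letting $\delta\to0$, we conclude that $k$-NN predicts $\operatorname{sgn}(H+L')$ with high probability.

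*Step 3: its accuracy.* It remains to show that

$$\mathbb E[\operatorname{sgn}(H+L)\operatorname{sgn}(H+L')]\ge2\gamma-o(1).\tag{8}$$

We may assume that each $c_i$ converges, so that Lemma 6 applies.

Suppose first that $\|c^*\|\ge\varepsilon_0$. The Paley–Zygmund inequality gives $\Pr(|H|\ge\varepsilon_0/2)\ge\frac16$ for large $d$. The pair $(L,L')$ is independent of $H$ and asymptotically Gaussian, with nonnegative covariance and variances at most $1+o(1)$. Increasing functions of the two coordinates of such a Gaussian pair are nonnegatively correlated. The left side of (8) is therefore at least $\frac16(2\Phi(\varepsilon_0/2)-1)^2-o(1)$. Define $2\gamma_0$ to be this positive constant. Then (8) holds.

Otherwise $c_1\to0$. Then $w_i=(1+o(1))c_i$ uniformly, and $\rho_i=1-o(1)$ outside $T$. Let $\langle\cdot\rangle$ denote the average over the attributes with $c_i>0$, with weights $c_i^2/\|c\|^2$. By the bivariate central limit theorem, the left side of (8) is

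$$\frac2\pi\arcsin\omega+o(1),\qquad\omega=\frac{\langle\rho_i\rangle}{\sqrt{\langle\rho_i^2\rangle}}.$$

Since $\coth\xi-1\le1/\xi$,

$$\Big\langle\frac{1-\rho_i}{\rho_i}\Big\rangle\le\frac{\sum_ic_i}{\lambda\|c\|^2}\le\frac1\zeta.$$

Write $\bar\rho=\langle\rho_i\rangle$. The Cauchy–Schwarz inequality now gives $\langle\rho_i(1-\rho_i)\rangle\ge\zeta(1-\bar\rho)^2$. With $v=(1-\bar\rho)/\bar\rho$, we obtain

$$\frac1{\omega^2}\le\frac{\bar\rho-\zeta(1-\bar\rho)^2}{\bar\rho^2}=1+v-\zeta v^2\le1+\frac1{4\zeta}=\frac1{\sin^2\pi\gamma}.$$

So $\omega\ge\sin\pi\gamma$, which proves (8). □

We can now state the sample complexity. Let $m(d,\gamma)$ be the least $m_0$ such that, for every $m\ge m_0$ and every NB-exact concept on $d$ attributes, some voting rule attains accuracy $\frac12+\gamma$ with MVDM.

**Corollary.** *For $0<\gamma<\frac12$,*

$$\liminf_{d\to\infty}\frac{\ln m(d,\gamma)}d\ge I\big(\tan^2(\pi\gamma/2)\big).$$

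*For $0<\gamma<\gamma_0$,*

$$\limsup_{d\to\infty}\frac{\ln m(d,\gamma)}d\le\frac{\tan^4(\pi\gamma)}{32}.$$

*As $\gamma\to0$, both bounds equal $\frac{\pi^4}{32}\gamma^4\,(1+O(\gamma^2))$.*

**Proof.** Apply Theorem 2 with $\rho<\kappa<\tan^2(\pi\gamma/2)$ and let $\rho$ approach the upper limit. Apply Theorem 3 with a margin that decreases to $\gamma$. □

For large $d$, the first bound requires more than $2^{0.21d}$ examples for 90% accuracy and more than $2^{0.8d}$ for 99%. It tends to $\ln2$ as $\gamma\to\frac12$. So the full domain in Theorem 2 of [9] cannot be replaced by $2^{(1-\varepsilon)d}$ random examples for any fixed $\varepsilon>0$, even if we ask only for accuracy tending to 1.

## 7. Summary of related research

Value difference metrics are due to Stanfill and Waltz [13], and MVDM to Cost and Salzberg [5]. The closest results to ours are the comparisons with NB at the limit in [9] and its conference predecessor [12]. Later studies of these metrics and of attribute weighting, such as [14,15], are mainly empirical. We know of no earlier proof that the transform makes voting exponentially slower than both NB and the overlap metric.

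Slow learning by nearest neighbors with a fixed metric is well studied. Langley and Iba [10] and Okamoto and Yugami [11] give average-case analyses on Boolean domains. Chaudhuri and Dasgupta [3] give distribution-dependent upper and lower bounds for $k$-NN in metric spaces. Hall, Marron and Neeman [8] show how classes of unequal spread mislead distance-based rules in high dimension. Our two classes are mirror images, and the fixed metric succeeds on them.

Zavatone-Veth and Pehlevan [16] use the random energy model to argue that, with exponentially many examples, isotropic kernel smoothing on the sphere rescales the argument of a single-index target. The picture in Section 3 is an anisotropic counterpart. A common rescaling preserves a boundary through the origin, whereas unequal rescalings rotate it. The correlation $2\sqrt\kappa/(1+\kappa)$ that underlies Theorem 2 is the extremal value in the classical Kantorovich inequality. The exponential tilting in Lemma 3 and Theorem 3 is the standard method of large deviations and Gibbs conditioning [6].

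Domingos and Pazzani [7] showed that NB fails on some $m$-of-$n$ concepts, so linear separability alone would not give Lemma 1. NB-exactness is close to the Chow-robustness of Cheraghchi et al. [4], in which the $c_i$ themselves serve as weights.

## 8. Conclusion

We have shown that a perfect naive Bayes classifier can induce a very poor metric. For balanced concepts on the uniform Boolean cube, the memory that MVDM needs to guarantee a small advantage $\gamma$ has exponent asymptotic to $(\pi^4/32)\gamma^4d$. The concepts that force this cost are easy both for the classifier behind the metric and for the same voting procedure without it.

Our bounds do not meet for large $\gamma$, and Theorem 2 does not address samples smaller than $d^6$. The lower bound also concerns monotone votes on ranked labels. The framework of [9] permits local learners, such as regression, that inspect the attributes of the retrieved examples, and these may be able to undo the double counting.
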